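# Nonexistence of Minimizers for Brittle Fracture with Non-Interpenetration

Claude

*Autonomous unpublished manuscript*

**Abstract** Griffith's fracture energy in linearized elasticity, with the contact condition $[u]\cdot\nu\ge0$ on the crack and no a priori bound on the displacement, need not attain its infimum under Dirichlet conditions. We prove this in every dimension $N\ge2$ and for every constant Hooke tensor, for bodies compressed strongly enough by a swelling, uniformly convex inclusion or by a spherical punch. The infimum is exactly twice the area of the loaded surface, and all minimizing sequences converge in measure to a state which interpenetrates.

## 1 Introduction

Ito and Kunisch [1] showed that a noncoercive problem has a solution if sequences which escape to infinity do so in a definite direction and can be pulled back at no cost. Among their applications are a cost which ignores amplitudes, the $\ell^0$ penalty, and unilateral contact in linear elasticity. They asked about further constraints and about fracture mechanics.

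Brittle fracture with contact between the crack lips has both features at once. The crack energy ignores the amplitude of the jump, and the jump obeys a unilateral constraint. With either feature removed, minimizers are known to exist. We show that with both present they need not. This happens for a homogeneous material, without body forces, under large compressive displacements of a curved part of the boundary. It persists under small perturbations of these displacements.

The minimizing sequences eject a thinner and thinner wedge of material. They are easy to write down. The work lies in proving that no single crack, however irregular, does as well.

## 2 The Nonexistence Result and Applications

Let $N\ge2$, and write $\mathcal H$ for the $(N-1)$-dimensional Hausdorff measure. The geometry is given by three subsets of $\mathbb R^N$:

- a convex body $K$ with $C^2$ boundary and positive principal curvatures;
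- a bounded open set $\Omega_0\supset K$;
- an open convex set $\Sigma$ which meets $\partial K$, with $\Sigma\setminus K$ connected.

The elastic body is $\Omega=(\Omega_0\cap\Sigma)\setminus K$. It is loaded on $\Gamma=\partial K\cap\Sigma$, clamped on $\partial\Omega_0\cap\Sigma$, and free on $\partial\Sigma$. The choice $\Sigma=\mathbb R^N$ gives Dirichlet conditions on all of $\partial\Omega$.

For $u$ in the space $GSBD$ of [2] we denote by $e(u)$ the strain, by $J_u$ the jump set, by $\nu$ its normal, and by $[u]=u^+-u^-$ the jump. Let $\mathbb C$ be a constant symmetric positive definite tensor on symmetric matrices, and set
$$Q(u,A)=\int_{A\cap\Omega}\mathbb Ce(u):e(u)\,dx,\qquad Q(u)=Q(u,\Omega),\qquad G(u)=Q(u)+\mathcal H(J_u).$$
The toughness has been absorbed into $\mathbb C$.

Given $t>0$ and a Lipschitz map $g:\mathbb R^N\to\mathbb R^N$, let $X$ consist of those $u:\Sigma\to\mathbb R^N$ which are in $GSBD$ on bounded open subsets of $\Sigma$ and satisfy
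$$u=tg\ \text{ in }\Sigma\cap K,\qquad u=0\ \text{ in }\Sigma\setminus\Omega_0,\qquad G(u)<\infty .$$
As usual, debonding from the Dirichlet boundary is thereby counted as a crack. The problem is
$$\min_{u\in X}G(u)\quad\text{subject to}\quad [u]\cdot\nu\ge0\quad\mathcal H\text{-a.e. on }J_u. \tag{P}$$
Elements of $X$ which satisfy the constraint are called *admissible*.

The model, including the constraint, goes back to Francfort and Marigo [3]; see also [4]. Without the constraint, existence for the Dirichlet problem was proved in [5] for $N=2$ and in [6] for all $N$. Contact problems without free cracks are covered by recession methods [1,7]. With the constraint and an additional bound $|u|\le M$, existence follows from the compactness theorem of [8], and such a bound is assumed in the approximation theorem of [9]. To our knowledge it was not known whether the bound can be dropped.

The closest earlier work is that of Almi, Davoli and Friedrich [10]. By moving a thin layer away, they construct injective finite deformations whose small-strain limit violates the contact condition, at twice the crack length. Our wedges are a counterpart of that construction which obeys the linear constraint. The role of rigid fragments in lower semicontinuity is studied in [11]. Failure of lower semicontinuity does not by itself exclude a minimizer. For this an exact lower bound is needed.

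Let $d=\operatorname{dist}(\cdot,K)$. Put $n=\nabla d$ outside $K$, and let $n$ be the outer normal on $\partial K$. Write $\mathcal C_\theta(y)$ for the open cone with vertex $y\in\Gamma$, axis $n(y)$ and half-angle $\theta$. Finally, set
$$W(u)=\int_{J_u}d\;d\mathcal H .$$

**Theorem 2.1** (Nonexistence) *Assume that*

(i) *there is $\theta\in\,]0,\pi/8[$ with $\mathcal C_{2\theta}(y)\subset\Sigma$ for all $y\in\Gamma$,*

(ii) *$g_0=a+\beta n$, with $a\in\mathbb R^N$ and $\beta\in\mathbb R$, satisfies $g_0\cdot n>\frac{\sqrt3}{2}|g_0|$ on $\overline\Gamma$.*

*Then there are $\eta,t_0,c>0$ with the following property. If $t\ge t_0$, and the supremum norm and Lipschitz constant of $g-g_0$ on $\Gamma$ are at most $\eta$, then the infimum in (P) is $2\mathcal H(\Gamma)$, and*
$$G(u)\ge2\mathcal H(\Gamma)+c\,\big(Q(u)+W(u)\big)\quad\text{for every admissible }u. \tag{1}$$
*Problem (P) has no solution.*

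We use three published results.

**(T1) Slicing** [2]. For $u\in GSBD$, every unit vector $\xi$ and almost every line parallel to $\xi$, the restriction of $u\cdot\xi$ is locally in $SBV$. Its derivative has density $e(u)\xi\cdot\xi$. It jumps only at points of $J_u$, where its one-sided limits are $u^\pm\cdot\xi$. Moreover, if $e(u)\in L^2$ and $J_u$ is $\mathcal H$-null in a ball, then $u\in H^1$ in that ball [12].

**(T2) Compactness** [6]. Let $u_k\in GSBD(A)$, with $A$ bounded and open, and let $\|e(u_k)\|_{L^2}+\mathcal H(J_{u_k})$ be bounded. Along a subsequence, $A_\infty=\{|u_k|\to\infty\}$ has finite perimeter. There is $u\in GSBD(A)$ with $u_k\to u$ a.e. and $e(u_k)\rightharpoonup e(u)$ on $A\setminus A_\infty$, and
$$\mathcal H\big(J_u\cup(A\cap\partial^*A_\infty)\big)\le\liminf_k\mathcal H(J_{u_k}).$$

**(T3) Density** [13]. Let $u$ have finite energy. Suppose that for some $M\ge1$,
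$$Q(u,B)+M^{-1}\mathcal H(J_u\cap B)\le Q(w,B)+M\mathcal H(J_w\cap B)$$
for all balls $B\Subset\Omega$ and all $w\in GSBD(\Omega)$ with $\{w\ne u\}\Subset B$. Let $S_u$ be the support of the restriction of $\mathcal H$ to $J_u$. Then $\mathcal H(J_u\cap B_r(x))\ge c(N,\mathbb C,M)\,r^{N-1}$ whenever $x\in S_u$ and $B_r(x)\subset\Omega$.

Below, the positive constants $c,C$ do not depend on $u$, $t$ or the perturbation $g-g_0$. The first lemma removes interpenetration at the price of a second crack. We write $V(w)=\{x\in J_w:[w]\cdot\nu<0\}$.

**Lemma 2.1** (Wedges) *Let $w\in X$ with $V(w)\subset\Omega\cup\Gamma$ up to a null set, and put $b=\mathcal H(V(w))$. For each $\delta>0$ there is $z$, vanishing outside $\Omega$, such that $w+z$ is admissible and*
$$e(z)=0,\qquad\mathcal H(J_z)\le2b+\delta,\qquad\mathcal H(J_z\setminus J_w)\le b+\delta .$$

*Proof* Assume $b>0$ and fix a small $\sigma>0$. By rectifiability, $V(w)$ is covered, up to measure $\sigma b$, by finitely many small patches. In suitable coordinates each has the form
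$$\{x_N=\phi(x'):x'\in\,]0,r[^{N-1}\},\qquad \phi\in C^1,\quad|\nabla\phi|\le\sigma .$$
We can arrange that their total area is at most $(1+\sigma)b$, of which at most $\sigma b$ lies outside $V(w)$. Each patch is taken either in $\Omega$, or in $\Gamma$ with $\Omega$ above it. If the patches are small, the wedges
$$P=\{x'\in\,]0,r[^{N-1},\ \phi(x')<x_N<\phi(x')+4\sigma x_1\}$$
lie in $\Omega$.

The inner normals to the lower and upper faces of $P$ have the directions $(-\nabla\phi,1)$ and $(\nabla\phi+4\sigma e_1,-1)$. The vector $\zeta=e_1+2\sigma e_N$ has scalar product at least $\sigma$ with both. Hence $M\zeta\chi_P$ has normal jump at least $M\sigma/2$ on these two faces. The other faces have area at most $C\sigma r^{N-1}$.

Let $z_1$ be the sum of these functions over all wedges. Normal jumps are additive, and $[w]$ is finite a.e. For large $M$ we therefore have
$$\mathcal H(V(w+z_1))\le C\sigma b,\qquad\mathcal H(J_{z_1})\le(2+C\sigma)b,\qquad\mathcal H(J_{z_1}\setminus J_w)\le(1+C\sigma)b .$$
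Repeat the construction for $w+z_1$, and continue. The volumes of $\{z_k\ne0\}$ and the areas of $J_{z_k}$ are bounded by geometric sequences with ratio $C\sigma$. Thus $z=\sum z_k$ is a.e. a finite sum. By (T2), each tail $\sum_{k>j}z_k$ is in $GSBD$, with zero strain and jump area at most $\sum_{k>j}\mathcal H(J_{z_k})$. Letting $j\to\infty$ shows that $V(w+z)$ is null. The stated bounds hold for small $\sigma$. □

Next we replace an arbitrary competitor by a more regular one. The argument is Ekeland's [14], used in the spirit of the selection principle of [15]. We apply it to the pseudometric $\rho(u,w)=\mathcal H(J_{u-w})$.

**Lemma 2.2** (Selection) *For each admissible $u_0$ there is an admissible $u$ with $G(u)+\frac12\rho(u,u_0)\le G(u_0)$ such that*

(a) *$Q(u,B)+\mathcal H(J_u\cap B)\le Cr^{N-1}$ for every ball $B\Subset\Omega_0$ of radius $r$,*

(b) *$\mathcal H(J_u\cap B_r(x))\ge cr^{N-1}$ if $x\in S_u$ and $B_r(x)\subset\Omega$,*

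(c) *$u$ is a smooth solution of $\operatorname{div}\mathbb Ce(u)=0$ in $\Omega\setminus S_u$.*

*Proof* For admissible $v,w$ write $w\preceq v$ if $G(w)+\frac12\rho(v,w)\le G(v)$. This relation is transitive. Choose $u_{k+1}\preceq u_k$ with
$$G(u_{k+1})\le\inf_{w\preceq u_k}G(w)+2^{-k}.$$
Then $\{u_k\}$ is a Cauchy sequence for $\rho$.

Apply (T2) to $\{u_k\}$ on the intersection of $\Sigma$ with a large ball, and then to $\{u_k-u_j\}_k$ for fixed $j$. The set $A_\infty$ is the same each time. Its perimeter is at most $\liminf_k\rho(u_k,u_j)$ for every $j$, and is therefore zero. Since the domain is connected and $A_\infty$ misses $K$, the set $A_\infty$ is null.

We obtain $u\in X$ with $\rho(u,u_j)\to0$ and $G(u)\le\lim G(u_k)$. It is admissible, because $V(u)\subset J_{u-u_j}$ up to null sets. Also $u\preceq u_j$ for all $j$. Any $w\preceq u$ therefore satisfies $G(w)\ge\lim G(u_k)\ge G(u)$. Consequently,
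$$G(u)\le G(w)+\tfrac12\rho(u,w)\quad\text{for all admissible }w. \tag{2}$$

Now let $w\in X$ agree with $u$ outside a ball $B\Subset\Omega_0$. It need not be admissible, but $V(w)\subset J_w\cap\overline B$ up to a null set. Insert the function $w+z$ of Lemma 2.1 into (2) and let $\delta\to0$. This gives
$$Q(u,B)+\tfrac12\mathcal H(J_u\cap\overline B)\le Q(w,B)+\tfrac72\mathcal H(J_w\cap\overline B).$$
The choice $w=0$ in $B\cap\Omega$ yields (a), and (T3) yields (b). Smooth variations in (2) yield (c). □

The lower bound is obtained by counting how often rays issuing from $\Gamma$ meet the crack. We first fix some constants. By (ii), the angle between $g_0$ and $n$ is less than $\pi/6$. Hence there is $\gamma\in\,]0,1/8[$ such that, for $\eta\le\gamma$,
$$g(y)\cdot\nu\ge\gamma\quad\text{if }y\in\Gamma,\ |\nu|=1,\ \nu\cdot n(y)\ge\tfrac12-2\gamma. \tag{3}$$
Put $\varepsilon=\gamma/10$, and let $0<\kappa<\min\{\gamma/2,\theta/6\}$.

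A *ray* is a half-line $\ell=\{y+s\xi:s\ge0\}$ with foot $y\in\Gamma$ and unit direction $\xi$ satisfying $\angle(\xi,n(y))<\kappa$. By (i), rays lie in $\Sigma$. Let $c_\kappa$ be the volume of an $(N-1)$-ball of radius $\sin\kappa$. We give the rays the measure
$$dm=c_\kappa^{-1}\,\xi\cdot n(y)\,d\mathcal H(y)\,d\xi .$$
This is a multiple of the invariant measure on oriented lines, and its total mass is $\mathcal H(\Gamma)$.

Along a ray, $\alpha(s)=\xi\cdot n(y+s\xi)$ satisfies $\alpha'=\nabla^2d\,\xi\cdot\xi\ge c(1-\alpha^2)$ for $s\le D:=\operatorname{diam}\Omega_0$. Here we use the positivity of the curvatures. Since $\alpha\ge1/2$ and $s\ge d(y+s\xi)$, it follows that
$$\sin\angle(\xi,n(x))\le e^{-c\,d(x)}\sin\kappa\qquad\text{for }x\in\ell\cap\overline{\Omega}_0. \tag{4}$$

Suppose two rays $(y,\xi)$ and $(y',\xi')$ meet in $\overline\Omega_0$. By (4), $\angle(\xi,\xi')\le2\kappa$, and both directions are within $3\kappa$ of both $n(y)$ and $n(y')$. Convexity gives
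$$(y'-y)\cdot n(y)\le0\le(y'-y)\cdot n(y'),$$
so that $|(y'-y)\cdot\xi|\le3\kappa|y'-y|$. The component of $y'-y$ orthogonal to $\xi$ has length at most $D|\xi-\xi'|$. Thus $|y-y'|\le2D|\xi-\xi'|$.

Since $n(y)-n(y')$ is orthogonal to $n(y)+n(y')$, we also have $|(n(y)-n(y'))\cdot\xi'|\le C\kappa|y-y'|$, with $C$ independent of $\kappa$. We can therefore fix $\kappa$ and $\eta$ so small that any two such rays satisfy
$$|g(y)-g(y')|\le\varepsilon,\qquad|(g(y)-g(y'))\cdot\xi'|\le\varepsilon|\xi-\xi'|. \tag{5}$$

Call $x\in J_u$ *steep* if $|\nu\cdot n(x)|\le\frac12-\gamma$. Let $Z$ be the set of rays which meet $J_u$ in exactly one point, this point not being steep. We call it the *crossing point* of the ray.

**Lemma 2.3** (Counting) *There is $c_0>0$ such that for large $t$ and all $u\in X$,*
$$G(u)\ge2\mathcal H(\Gamma)+\tfrac12Q(u)+c_0W(u)-2m(Z). \tag{6}$$

*Proof* Let $\Xi(x)$ be the set of directions of rays through $x$. By convexity, an oriented line contains at most one ray of the same direction. The area formula, applied for each $\xi$, gives for Borel $\psi\ge0$
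$$\int\sum_{x\in\ell\cap J_u}\psi(x,\xi)\,dm=c_\kappa^{-1}\int_{J_u}\int_{\Xi(x)}\psi(x,\xi)\,|\xi\cdot\nu|\,d\xi\,d\mathcal H(x). \tag{7}$$

Fix $x$ and take coordinates with $n(x)=e_N$. Write $\xi=(\bar\xi,\xi_N)$, $\nu=(\bar\nu,\nu_N)$ and $p=\bar\xi/\xi_N$. Then
$$|\xi\cdot\nu|\,d\xi=|p\cdot\bar\nu+\nu_N|\,d\bar\xi .$$
By (4), $\bar\xi$ lies in the centered ball of radius $e^{-c\,d(x)}\sin\kappa$. On that ball $p$ has mean zero and $|p|\le\gamma$. Hence the mean of $|p\cdot\bar\nu+\nu_N|^2$ is at most $1$. At a steep point we even have $|p\cdot\bar\nu+\nu_N|\le1/2$.

Choose $\psi=2$ at steep points and $\psi=1$ elsewhere. The right side of (7) is then at most
$$\int_{J_u}e^{-c\,d}\,d\mathcal H\le\mathcal H(J_u)-c_0W(u).$$
The left side is at least $2(\mathcal H(\Gamma)-m(Z)-m(Z_0))$, where $Z_0$ is the set of rays which miss $J_u$. For almost every ray in $Z_0$, (T1) and (3) give
$$\gamma t\le tg(y)\cdot\xi\le\int_\ell|e(u)|.$$
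Thus $m(Z_0)\le CQ(u)/t^2$, and (6) follows. □

It remains to absorb $m(Z)$ into $Q$ and $W$. The difficulty is that a ray sees only one component of the jump. A fragment may hang on a tiny ligament, so that only a narrow pencil of rays in $Z$ reaches each crossing point. We recover the other components from such a pencil by using the half derivative gained by the X-ray transform [16]. We need this classical fact in a pointwise form, of the kind introduced in [17].

**Lemma 2.4** (Line integrals) *Let $f\in L^2$ be matrix valued and vanish outside a ball $B$ of radius $R$. Put $I(\ell)=\int_\ell f\xi\cdot\xi$ for the full lines $\ell$ whose direction $\xi$ is within $\pi/4$ of a fixed vector. There is a function $\Psi$ on these lines, with $\int\Psi^2d\ell\le C\|f\|_{L^2}^2$ for the invariant measure, such that*
$$|I(\ell)|\le R^{1/2}\Psi(\ell),\qquad|I(\ell)-I(\ell')|\le(R|\xi-\xi'|)^{1/2}\big(\Psi(\ell)+\Psi(\ell')\big)$$
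*whenever $\ell$ and $\ell'$ have a common point in $B$.*

*Proof* By scaling, let $B$ be the unit ball. Parametrize the lines as $\{(z+sp,s):s\in\mathbb R\}$, with $z,p\in\mathbb R^{N-1}$ and $|p|<1$. The function $I$ is a combination, with smooth coefficients in $p$, of the integrals of the entries of $f$. So it suffices to treat
$$F(z,p)=\int f(z+sp,s)\,ds$$
for scalar $f$.

Let $\hat f(\omega,s)$ be the Fourier transform in the first $N-1$ variables. Then $\hat F(\omega,p)=\int\hat f(\omega,s)e^{isp\cdot\omega}ds$. Plancherel's theorem in the variable $p\cdot\omega$ gives
$$\int_{|p|<1}|\hat F(\omega,p)|^2dp\le\frac C{|\omega|}\int|\hat f(\omega,s)|^2ds .$$
Translating $(z,p)$ by $k=(k_1,k_2)\in\mathbb R^{2N-2}$ amounts to multiplying $\hat f$ by $e^{i(k_1+sk_2)\cdot\omega}$. Hence
$$\|F(\cdot+k)-F\|^2_{L^2(\{|p|<1\})}\le C\iint\frac{\min\{1,|k||\omega|\}^2}{|\omega|}\,|\hat f(\omega,s)|^2\,d\omega\,ds .$$
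Since $\int\min\{1,|k||\omega|\}^2|k|^{1-2N}dk=C|\omega|$, the function
$$\Psi_0(\ell)^2=|F(\ell)|^2+\int|F(\ell+k)-F(\ell)|^2\,|k|^{1-2N}dk$$
has integral at most $C\|f\|^2_{L^2}$ over $\{|p|<1\}$. We put $\Psi_0=\infty$ where $F$ is undefined.

Comparing $F(\ell)$ and $F(\ell')$ with the mean of $F$ over the ball of radius $|\ell-\ell'|$ about $\ell$, we find
$$|F(\ell)-F(\ell')|\le C|\ell-\ell'|^{1/2}\big(\Psi_0(\ell)+\Psi_0(\ell')\big)$$
for all pairs of lines. If the lines meet in $B$, then $|z-z'|\le|p-p'|\le C|\xi-\xi'|$. □

Fix $h_0\in\,]0,1]$ so small that, for each $y_0\in\Gamma$, every ray with foot $y\in B_{h_0}(y_0)$ satisfies $\angle(\xi,n(y_0))\le\pi/8$ and $y-4h_0\xi\in K$.

**Lemma 2.5** (Single crossings) *Let $u$ be admissible, $y_0\in\Gamma$, $0<h\le h_0$, and $B=B_R(y_0)$ with $R\ge20h$. Let $Z'\subset Z$ be a measurable set of rays with feet in $B_h(y_0)$ and crossing points in a Borel set $J'\subset J_u\cap B$. Denote by $q$ the point where a ray leaves $B$. Suppose that $u$ is continuous near these points and that*
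$$|u(q)|\le\varepsilon t,\qquad|u(q)-u(q')|\le\varepsilon t|\xi-\xi'| \tag{8}$$
*for all rays in $Z'$ with a common crossing point. Then, for $0<\lambda\le1$,*
$$m(Z')\le C\lambda\,\mathcal H(J')+\frac{CR}{\lambda t^2}\,Q(u,B). \tag{9}$$

*Proof* Let $f=e(u)$ on $\Omega\cap B\cap\{(x-y_0)\cdot n(y_0)>-h\}$, and $f=0$ elsewhere. A ray in $Z'$ stays in this half-space. Its backward continuation stays in $K$ until it has left the half-space. Thus, for almost every such ray, $I(\ell)$ is the integral of $e(u)\xi\cdot\xi$ from $y$ to $q$.

At a crossing point $x$, orient $\nu$ so that $\nu\cdot n(x)>\frac12-\gamma$. Then $\nu\cdot\xi>0$ and $\nu\cdot n(y)\ge\frac12-2\gamma$ for every ray through $x$. By (T1), almost every ray in $Z'$ satisfies
$$[u](x)\cdot\xi=u(q)\cdot\xi-tg(y)\cdot\xi-I(\ell). \tag{10}$$
Call a ray in $Z'$ *good* if (10) holds and $\Psi(\ell)\le\varepsilon t(\lambda/R)^{1/2}$. By Lemma 2.4 and Chebyshev's inequality, the measure of the other rays is bounded by the last term of (9). Good rays with a common crossing point satisfy
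$$|I(\ell)|\le\varepsilon t,\qquad|I(\ell)-I(\ell')|\le\varepsilon t\,(\lambda+|\xi-\xi'|). \tag{11}$$

Fix a point $x\in J'$ at which the constraint holds. Let $S$ be the set of directions of good rays with crossing point $x$, and suppose $S\ne\emptyset$. Let $y_1$ be the foot of one of these rays, and set $v=[u](x)+tg(y_1)$. The constraint and (3) give
$$|v|\ge v\cdot\nu\ge\gamma t=10\,\varepsilon t .$$
By (10),
$$v\cdot\xi=u(q)\cdot\xi-I(\ell)-t\,(g(y)-g(y_1))\cdot\xi\qquad\text{for }\xi\in S.$$
Hence (5), (8) and (11) show that $\hat v=v/|v|$ satisfies
$$|\hat v\cdot\xi|\le\tfrac3{10},\qquad|\hat v\cdot(\xi-\xi')|\le\tfrac12|\xi-\xi'|+\tfrac\lambda{10}\qquad\text{for }\xi,\xi'\in S .$$

Suppose $\xi,\xi'\in S$ lie on the same meridian from $-\hat v$ to $\hat v$. The first inequality implies $|\hat v\cdot(\xi-\xi')|\ge\frac9{10}|\xi-\xi'|$. The second then gives $|\xi-\xi'|\le\lambda$. Integrating over the meridians, we see that $S$ has measure at most $C\lambda$. By (7), the good rays have measure at most $C\lambda\mathcal H(J')$. □

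Near $\Gamma$ we shall apply this lemma with both $R$ and $\lambda$ proportional to the local height of the crack. To define this height, fix $r_0>0$ with $2r_0<\operatorname{dist}(K,\partial\Omega_0)$, and put
$$S^*=S_u\cap\bigcup_{y\in\Gamma}\big(\mathcal C_\theta(y)\cap B_{r_0}(y)\big),\qquad H(y)=\sup_{x\in S^*}\Big(3d(x)-\frac{|x-y|}{100}\Big)^+ .$$
We set $H=0$ if $S^*$ is empty. The function $H$ is $\frac1{100}$-Lipschitz on $\mathbb R^N$. In $\mathcal C_\theta(y)$ we have $\frac12|x-y|\le d(x)\le|x-y|$. Therefore
$$|x-y|\le H(y)\qquad\text{for }y\in\Gamma,\ x\in S_u\cap\mathcal C_\theta(y)\cap B_{r_0}(y). \tag{12}$$

**Lemma 2.6** (Height of the crack) *Let $u\in X$ satisfy* (a)–(c) *of Lemma 2.2. Then*
$$\sup H\le CW(u)^{1/N},\qquad\int_{\partial K}H\,d\mathcal H\le CW(u). \tag{13}$$
*If moreover $G(u)\le2\mathcal H(\Gamma)+1$ and $W(u)$ is below a constant independent of $t$, then*
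$$|u(x)|\le C,\qquad|\nabla u(x)|\le C|x-y|^{-1/2} \tag{14}$$
*for $y\in\Gamma$ and $x\in\mathcal C_{\theta/2}(y)$ with $2H(y)<|x-y|\le r_0/2$.*

*Proof* For $x\in S^*$, the ball $B^x$ about $x$ of radius $d(x)\sin\theta$ lies in $\Omega$, by (i). On it $d\ge d(x)/2$, and (b) gives $\mathcal H(J_u\cap B^x)\ge c\,d(x)^{N-1}$. This proves the first bound in (13).

The set $\{H>s\}$ is covered by the balls $B_{300d(x)}(x)$ with $x\in S^*$ and $d(x)>s/3$. By Vitali's lemma there is a disjoint subfamily, with centers $x_j$, whose fivefold enlargements still cover it. Hence
$$\mathcal H(\partial K\cap\{H>s\})\le C\sum_jd(x_j)^{N-1}\le C\,\mathcal H(J_u\cap\{d>s/6\}).$$
Integration in $s$ gives the second bound.

Let $x,y$ be as in (14), and put $r=|x-y|$. By (12), the ball about $x$ of radius $r\sin(\theta/2)$ misses $S_u$. Korn's inequality, interior estimates for the system in (c), and (a) give
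$$|e(u)|+r|\nabla^2u|\le Cr^{-1/2} \tag{15}$$
on the concentric ball of half the radius.

Consider first $r=r_0/2$, and call this smaller ball $B_0$. Choose $N$ uniformly independent unit vectors $\xi_j$ within angle $\theta$ of $n(y)$. The half-lines from $B_0$ in these directions stay in $\Sigma\cap\{d\ge r_0/8\}$, and $u$ vanishes far out on them. The points of $B_0$ for which one of these half-lines meets $J_u$ form a set of volume at most $CW(u)$. At almost every other point, $|u\cdot\xi_j|$ is bounded by the integral of $|e(u)|$ along the half-line. The mean of that integral over $B_0$ is at most $CQ(u)^{1/2}\le C$.

Thus, for small $W(u)$, we have $|u|\le C$ on half of $B_0$. By (15), $u$ is within a bounded $C^1$ distance of an affine map on $B_0$. So (14) holds for $r=r_0/2$. For smaller $r$, integrate $|\nabla^2u|\le Cr^{-3/2}$ twice along the half-line from $y$ through $x$. □

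*Proof of Theorem 2.1* The function $u^*=tg\chi_K$ belongs to $X$. It has $Q(u^*)=0$ and $J_{u^*}=V(u^*)=\Gamma$. By Lemma 2.1, the infimum is at most $2\mathcal H(\Gamma)$.

For the lower bound, first let $u$ be admissible and satisfy (a)–(c), with $G(u)\le2\mathcal H(\Gamma)+\delta_0$. The constant $\delta_0\in\,]0,1]$ is fixed in Step 1.

*Step 1: an estimate at unit scale.* Cover $\Gamma$ by finitely many balls $B_{h_0}(y_0)$ and apply Lemma 2.5 with $R=D+20h_0$. Condition (8) holds because $u=0$ near the exit points. For any Borel set $J'\subset J_u$, the rays of $Z$ with crossing point in $J'$ therefore have measure at most
$$C\lambda\,\mathcal H(J')+\frac{C}{\lambda t^2}\,Q(u). \tag{16}$$
With $J'=J_u$ and $\lambda=1/t$ we get $m(Z)\le C/t$. Then (6) gives $c_0W(u)\le\delta_0+C/t$. We fix $\delta_0$ small and take $t$ large, so that (14) holds and $\sup H\le\min\{h_0,r_0/50\}$.

Split $Z=Z_{\rm far}\cup Z_{\rm near}$, where $Z_{\rm far}$ consists of the rays whose crossing point is at distance at least $r_0$ from the foot. Using (16) with $J'=J_u\cap\{d\ge r_0/2\}$, we obtain
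$$m(Z_{\rm far})\le C\lambda W(u)+\frac C{\lambda t^2}Q(u)\qquad\text{for }0<\lambda\le1. \tag{17}$$

*Step 2: a covering adapted to the crack.* For large $t$ we have $H>0$ a.e. on $\Gamma$. Indeed, where $H(y)=0$, (14) bounds the outer trace of $u$ by $C$. There $[u]\cdot n\le C-\gamma t<0$, which the constraint allows only on a null set.

By Vitali's lemma, choose $y_i\in\Gamma$ with $h_i=H(y_i)>0$ such that the balls $B_{h_i/5}(y_i)$ are disjoint and the balls $B_{h_i}(y_i)$ cover $\Gamma\cap\{H>0\}$. On $B_i=B_{20h_i}(y_i)$ we have $\frac45h_i\le H\le\frac65h_i$. Hence the balls $B_i$ have bounded overlap. By (a) and (13),
$$\sum_ih_i\,\mathcal H(J_u\cap B_i)\le C\sum_ih_i^N\le C\int_{\partial K}H\,d\mathcal H\le CW(u). \tag{18}$$

*Step 3: the estimate near $\Gamma$.* Let $Z_i$ consist of the rays in $Z_{\rm near}$ with foot in $B_{h_i}(y_i)$. We discard the null set of rays whose crossing point is not in $S_u$. By (12), the remaining crossing points lie in $B_i$.

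We verify (8) for $B_i$. Take two rays of $Z_i$ with a common crossing point. Let $q,q'$ be their exit points and $y$ the foot of the first. Both directions are within $3\kappa<\theta/2$ of $n(y)$. So the segment $[q,q']$ lies in $\mathcal C_{\theta/2}(y)$, at distances between $9h_i$ and $21h_i$ from $y$, and (14) applies on it.

Both lines pass within $h_i$ of $y_i$. Hence $q+q'-2y_i$, which is orthogonal to $q-q'$, makes an angle less than $\pi/4$ with $\xi$. The component of $q-q'$ orthogonal to $\xi$ has length at most $40h_i|\xi-\xi'|$. It follows that $|q-q'|\le Ch_i|\xi-\xi'|$. Consequently
$$|u(q)|\le C,\qquad|u(q)-u(q')|\le Ch_i^{1/2}|\xi-\xi'|,$$
which gives (8) for large $t$.

Apply Lemma 2.5 with $R=20h_i$ and with $\lambda h_i$ in place of $\lambda$. Summing over $i$ and using (18), we find
$$m(Z_{\rm near})\le\sum_i\Big(C\lambda h_i\,\mathcal H(J_u\cap B_i)+\frac C{\lambda t^2}Q(u,B_i)\Big)\le C\lambda W(u)+\frac C{\lambda t^2}Q(u). \tag{19}$$
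Insert (17) and (19) into (6). Choosing first $\lambda$ small and then $t_0$ large, we arrive at
$$G(u)\ge2\mathcal H(\Gamma)+\tfrac14Q(u)+\tfrac{c_0}2W(u). \tag{20}$$

*Step 4: arbitrary competitors.* Let $u_0$ be admissible, and put $\Delta=G(u_0)-2\mathcal H(\Gamma)$. If $\Delta>\delta_0$, then $Q(u_0)+W(u_0)\le CG(u_0)\le C\Delta$.

Otherwise, take $u$ from Lemma 2.2. By (20),
$$\tfrac12\rho(u,u_0)+\tfrac14Q(u)+\tfrac{c_0}2W(u)\le\Delta .$$
In particular $\Delta\ge0$. The sets $J_u$ and $J_{u_0}$ differ by measure at most $\rho(u,u_0)$. Hence $W(u_0)\le C\Delta$, and
$$Q(u_0)\le G(u_0)-G(u)+Q(u)+\rho(u,u_0)\le C\Delta .$$
This proves (1) and shows that the infimum is $2\mathcal H(\Gamma)$.

By (1), a solution $u$ would have $Q(u)=W(u)=0$. Then $J_u\subset\Gamma$ up to a null set, so that $G(u)\le\mathcal H(\Gamma)$. This contradicts (1). □

**Corollary 2.1** *Under the assumptions of Theorem 2.1, including those on $t$ and $g$, every minimizing sequence for (P) converges in measure to $u^*=tg\chi_K$. This function violates the constraint at every point of $\Gamma$.*

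*Proof* Let $A\Subset\Sigma\setminus K$ be open and connected, and let it contain a ball outside $\Omega_0$. Such sets exhaust $\Sigma\setminus K$. By (1), a minimizing sequence satisfies $Q(u_k)\to0$ and $\mathcal H(J_{u_k}\cap A)\to0$. Apply (T2) on $A$ to any subsequence. The set $A_\infty$ has zero perimeter and misses the ball, so it is null. The limit has no jumps and no strain, and it vanishes on the ball. It is therefore zero. Finally, $[u^*]\cdot n=-tg\cdot n<0$ on $\Gamma$ by (3). □

*Remark 2.1* (a) The infinite construction in Lemma 2.1 may leave the space $SBD$. In the lower bound it serves only as a tool. Inequality (1) holds for all admissible functions, and hence in every smaller class.

(b) The angle $\pi/6$ in (ii) enters through (3). A crack across which the jump $-tg$ is permitted must be so steep that it costs at least as much as two cracks parallel to $\Gamma$.

(c) The curvature of $K$ produces the term $W$ in (6), which is used to absorb (19). The proof does not cover a flat loaded surface.

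*Example 2.1* (Swelling inclusion) Let $\Sigma=\mathbb R^N$ and $g=n$ on $\partial K$. Then (i) and (ii) hold for every $K$ and $\Omega_0$ as above. Thus, for large $t$, the pure Dirichlet problem on $\Omega_0\setminus K$ has no solution in $GSBD$. The simplest case is the shell $1<|x|<2$, with $u=tx$ on the inner sphere and $u=0$ on the outer one. Here both the domain and the data are analytic.

*Example 2.2* (Rigid punch) With a free boundary, nonexistence does not depend on the choice of function space. Take
$$K=\overline B_1(0),\qquad\Omega_0=B_2(0),\qquad\Sigma=\{|x'|<x_N-\tfrac12\},\qquad g=e_N .$$
A rigid ball is glued into the narrow end of a conical specimen and pushed in by the distance $t$. The cap $\Gamma$ has half-angle less than $25^\circ$, and $\Sigma$ has half-angle $45^\circ$. So (i) and (ii) hold.

For small $\sigma>0$ let $P_\sigma=\{x\in\Omega:|x|<1+\sigma(3+x_1)\}$, and define
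$$u_\sigma=te_N+\frac t\sigma(x_Ne_1-x_1e_N)\ \text{ in }P_\sigma,\qquad u_\sigma=0\ \text{ in }\Omega\setminus P_\sigma .$$
The strain vanishes, and the jump on $\Gamma$ is tangential. On the other face of $P_\sigma$ the outer normal has the direction $x/|x|-\sigma e_1$, and
$$[u_\sigma]\cdot\Big(\frac x{|x|}-\sigma e_1\Big)=t\,x_N\Big(1-\frac1{|x|}\Big)\ge0 .$$
Thus $u_\sigma$ is admissible, and $G(u_\sigma)\to2\mathcal H(\Gamma)$ as $\sigma\to0$.

By Theorem 2.1, for $t\ge t_0$ there is no minimizer in any class of admissible functions which contains the $u_\sigma$. This includes the admissible functions in $SBD$, those in $SBV\cap L^\infty$, and the piecewise smooth ones with closed cracks.

The $L^2$ norms of $u_\sigma$ diverge, and the normalized functions converge to zero weakly but not strongly. So condition (iiia) in the existence theorem of [1] fails, and Theorem 2.1 shows that its conclusion fails as well.

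*Example 2.3* (Removing an artificial bound) Keep the setting of Example 2.2, with $t\ge t_0$, and restrict (P) to $SBD$ functions with $|u|\le M$. For these functions the constraint says that the distribution $\operatorname{div}u-\operatorname{tr}e(u)$ is nonnegative. This property is preserved by the convergence in [8], so a minimizer $u_M$ exists for large $M$.

Each $u_\sigma$ is bounded. Hence $\{u_M\}$ is a minimizing family for (P) as $M\to\infty$, and by Corollary 2.1 it converges in measure to $u^*$. The same argument applies to admissible functions which minimize the regularized cost of [1], $G(u)+\frac\epsilon2\|u\|_{L^2}^2$, up to an error that vanishes as $\epsilon\to0$. In both cases the constraint is lost on all of $\Gamma$ when the regularization is removed.

## 3 Conclusions

The existence theory for Griffith's energy under Dirichlet conditions does not extend to the linearized non-interpenetration constraint. For the compressed bodies treated here the infimum is twice the loaded area and is not attained. In the punch example, a bound on the displacement restores existence, but the resulting solutions converge to an interpenetrating state as the bound is lifted.

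We do not know whether nonexistence also holds for a prismatic specimen between flat clamped ends. It is also natural to ask which surface energies restore existence without a bound, for instance energies that grow with the tangential slip.
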